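# Contrast Reveals the Noise: Learning Denoisers and Posterior Samplers Without a Noise Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Denoisers and diffusion models (DMs) can be trained from noisy images alone. However, the methods that match supervised training need either the noise distribution or a second measurement of each scene, and often neither is available. Levac et al. (2025) recently assumed that the norm of an image is independent of its direction in order to learn below a known Gaussian noise level. We prove that this assumption makes the noise model unnecessary. Suppose that the images are bounded and that their norm takes at least three separated values. Let the noise be additive, sub-Gaussian and locally dependent, with unknown distribution and unknown dependence pattern. Then $N$ noisy images determine every joint moment of the clean image and of the noise at rate $N^{-1/2+o(1)}$, whenever $N$ and the number of pixels are polynomially related. From this we build a self-supervised loss for whole images. It tracks the supervised loss at the same rate for arbitrary networks when the noise is independent across tiles, and to any prescribed accuracy for Lipschitz networks when the noise has finite range. We also learn patch denoisers at any fixed noise level, and patch posterior samplers, at nearly parametric rates, including from a single inpainting mask. For the exact patch posterior, we show that the optimal Wasserstein rate is $\log\log N/\log N$, the same as when the noise is known to be white and Gaussian.

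## 1 Introduction

Noise in microscopy, astronomy and medical imaging is shaped by sensor electronics, readout order and on-board processing. It is often non-Gaussian, varies across the sensor, and is correlated along rows or between nearby pixels. These are also the fields where clean images are hardest to obtain, so that restoration methods must be learned from measurements.

Self-supervised methods then face a trade-off (Tachella et al., 2025). With a noise model, Stein's unbiased risk estimate (SURE) recovers the minimum mean squared error (MMSE) denoiser. Without one, the usual remedy is to constrain the network so that it cannot fit the noise, and the resulting error does not vanish with more data. Posterior sampling depends on the noise model even more directly, because the noise distribution is the likelihood.

Levac et al. (2025) brought a new source of information to this problem. They assume that the norm of an image is independent of its direction, and deduce that rescaling a denoiser approximately changes its noise level. This lets them train DMs below a known Gaussian noise level. They leave unknown noise levels for future work.

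In this paper, we show that their assumption reveals the whole noise distribution. The reason is that contrast rescales the image and leaves the noise unchanged. Our main result (Theorem 3.2) separates the two at a nearly parametric rate. It uses no contrast labels, repeated measurements, stationarity or low-dimensional structure, and it does not require knowing which pixels have dependent noise.

We then derive a substitute for SURE that needs no noise model (Theorem 4.2), guarantees for patch DMs and posterior samplers (Theorem 4.3), and an extension to inpainting (Corollary 5.1). A matching lower bound (Theorem 4.4) shows the limit of the assumption: for bounded images, it does not remove the logarithmic cost of sampling at noise level zero. Our results concern sample complexity, and we do not claim that the estimators are computationally efficient.

## 2 Related Work

**Self-Supervised Denoising With Unknown Noise.** SURE (Stein, 1981) needs the noise law, and Noise2Noise (Lehtinen et al., 2018) needs paired measurements. Blind-spot methods (Batson & Royer, 2019) need only pixelwise independent noise, but they learn $\mathbb E[x_i\mid\mathbf y_{-i}]$ in place of $\mathbb E[x_i\mid\mathbf y]$. UNSURE (Tachella et al., 2025) and learned recorruption (Monroy et al., 2026) use weaker constraints, and still trade robustness against a gap to the supervised optimum. Under our assumptions, the gap can be closed.

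**Diffusion Models From Noisy Data.** Learning a clean distribution from noisy samples is a deconvolution problem, and it is statistically expensive even for known Gaussian noise (Daras et al., 2025; Lu et al., 2025). Building on normalization-equivariant networks (Herbreteau et al., 2023), Levac et al. (2025) nevertheless observe errors of order $N^{-1/2}$ below the measurement noise level. Our rates are consistent with both findings: they are nearly parametric at each positive noise level and logarithmic at level zero. The extrapolation step follows the idea of Meister (2007) for compactly supported signals. The Hermite and moment-matching arguments are standard (Wu & Yang, 2020).

**Deconvolution With Unknown Noise.** Under the usual smoothness conditions, even an unknown noise level is estimable only at a logarithmic rate (Butucea & Matias, 2005). Gassiat et al. (2022) identify an arbitrary noise law when the coordinates split into two known blocks with independent noise and suitably dependent signal. Capitao-Miniconi & Gassiat (2023) obtain a nearly parametric rate for the characteristic function near the origin in that setting, and treat signals on a sphere. Their constants depend on the dimension and on a chosen closed class of signal laws. Our main theorem needs no known split, and its constants are uniform over the dimension and over all laws of the direction.

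**Observations at Several Scales.** When the scale $r$ is observed, $y=rs+e$ is the random coefficient model of Beran & Hall (1992). Meister et al. (2010) treat scalar samples at two known noise scales with an unknown error density. The telescoping argument in Step 4 of our proof is a quantitative form of this two-scale idea. In our setting the scales are hidden, and the only proxy for them is both shifted and perturbed by the unknown noise. Steps 1–3 and the iteration of the proof address these difficulties.

## 3 Learning the Noise From Contrast

**Model.** We observe $N\ge2$ independent copies of

$$\mathbf y=\mathbf x+\mathbf e\in\mathbb R^n,\qquad \mathbf x=r\mathbf s,\qquad r=\|\mathbf x\|/\sqrt n. \tag{1}$$

We call $r$ the contrast and $\mathbf s$ the shape. Fix $\kappa\in(0,1)$ and $1\le\Delta\le n$. Let $\mathcal M$ be the set of laws of $(\mathbf x,\mathbf e)$ that satisfy the following conditions.

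- **(A1)** The variables $r$ and $\mathbf s$ are independent, $r\ge\kappa$, and $\|\mathbf x\|_\infty\le1$.
- **(A2)** There are three intervals, at pairwise distance at least $\kappa$, each containing $r^2$ with probability at least $\kappa$.
- **(A3)** The noise is independent of $\mathbf x$, with $\mathbb Ee_i=0$ and $\mathbb E\exp(e_i^2)\le2$. There is a graph on the pixels, of maximum degree less than $\Delta$, such that each $e_i$ is independent of the joint noise at all other pixels not adjacent to $i$.

Condition (A1) is the factorization of Levac et al. (2025), for bounded images and without their smoothness assumption. Condition (A3) is local dependence in the sense of Chen & Shao (2004). It covers locally filtered noise, and also row and column stripes in a square image, for which $\Delta\le2\sqrt n$. The learner knows only $\kappa$ and $\Delta$.

**Notation.** Constants $C$ may change from line to line, but never depend on $n$, $N$, $\Delta$ or the model. For a multi-index $\alpha$ we always write $j=|\alpha|$. The notation $h_\alpha\preceq\epsilon$ means that $|h_\alpha|\le C^{j+1}\sqrt{j!}\,\epsilon$ for all $\alpha$. Up to a change of $C$, this is equivalent to

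$$\Big|\sum_\alpha h_\alpha\mathbf z^\alpha/\alpha!\Big|\le C\epsilon\, e^{C\|\mathbf z\|_1^2}\qquad\text{for all }\mathbf z\in\mathbb C^n. \tag{2}$$

One direction follows from the multinomial formula. The other is Cauchy's estimate on the polydisc with radii $\alpha_i/\sqrt j$.

By Hölder's inequality, the $L^2$ norms of $\mathbf s^\alpha$, $\mathbf e^\alpha$ and $\mathbf y^\alpha$ are all $\preceq1$. The generating functions $\phi(\mathbf z)=\mathbb Ee^{\mathbf z^\top\mathbf s}$ and $\psi(\mathbf z)=\mathbb Ee^{\mathbf z^\top\mathbf e}$ satisfy $|\phi(\mathbf z)|\le e^{\|\mathbf z\|_1/\kappa}$ and $|\psi(\mathbf z)|\le2e^{\|\mathbf z\|_1^2}$. Both may have zeros, so we divide by them using a classical estimate. Write $\|f\|_R=\max_{|z|\le R}|f(z)|$.

**Lemma 3.1.** *Let $f,g$ be entire functions on $\mathbb C$ with $g(0)=1$, and let $\vartheta>1$. Then*

$$\|f\|_R\le\|fg\|_{\vartheta R}\,\|g\|_{\vartheta R}^{(\vartheta+1)/(\vartheta-1)}.$$

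*Proof.* On $|z|\le R$, the function $\log|f|$ is at most the Poisson integral of $\log|fg|-\log|g|$ over the circle of radius $\vartheta R$. The Poisson kernel is at most $(\vartheta+1)/(\vartheta-1)$. Since $g(0)=1$, the mean of $\log^-|g|$ over this circle is at most the mean of $\log^+|g|$, which is at most $\log\|g\|_{\vartheta R}$. ∎

**Estimator.** We correlate monomials in the pixels with the energy $T=\|\mathbf y\|^2/n$. Define

$$\theta_{\alpha,l}(M)=\mathbb E[\mathbf y^\alpha e^{\mathrm ilT}]\quad(l\in\mathbb Z),\qquad \|\theta\|_*=\sup_{\alpha,l}\frac{|\theta_{\alpha,l}|}{C_0^{j+1}\sqrt{j!}\,(1+|l|)},$$

where $C_0$ is a sufficiently large absolute constant.

The median of means estimates $\mathbb EZ$ within $C\|Z\|_{L^2}\sqrt{\log(2/p)/N}$ with probability at least $1-p$ (Lugosi & Mendelson, 2019). If $\log(2/p)$ is of order $N$ or more, the estimate zero has the same property. Apply this to each $\theta_{\alpha,l}$ with $p=(2n)^{-j-1}2^{-|l|}/(3N)$. By a union bound, with probability at least $1-1/N$,

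$$\|\hat\theta-\theta(M)\|_*\le\delta_N:=\sqrt{\log(nN)/N}.$$

Let $\hat M\in\mathcal M$ minimize $\|\hat\theta-\theta(\cdot)\|_*$ up to $\delta_N$, and write $\hat{\mathbb E}$ for expectation under $\hat M$. The normalized arrays $\theta(M)$ vanish at infinity, so the search can be restricted to a countable dense set and $\hat M$ is measurable.

**Theorem 3.2.** *For every $\beta\in(0,1/2)$ there is a constant $C=C(\kappa,\beta)$ with the following property. For every $M\in\mathcal M$, with probability at least $1-1/N$, all multi-indices $\alpha$ satisfy*

$$|(\mathbb E-\hat{\mathbb E})\mathbf x^\alpha|+|(\mathbb E-\hat{\mathbb E})\mathbf e^\alpha|\le C^{j+1}\sqrt{j!}\left[\Big(\frac{\log(nN)}N\Big)^{1/2-\beta}+\Big(\frac\Delta n\Big)^{1/\beta}\right]. \tag{3}$$

*Proof.* Put $\gamma=\Delta/n$. We prove the following deterministic statement, for $M,\tilde M\in\mathcal M$ and $\delta\le1$:

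$$\|\theta(M)-\theta(\tilde M)\|_*\le\delta\quad\Longrightarrow\quad|(\mathbb E-\tilde{\mathbb E})\mathbf x^\alpha|+|(\mathbb E-\tilde{\mathbb E})\mathbf e^\alpha|\preceq\delta^{1-\beta}+\gamma^{1/\beta}. \tag{4}$$

The theorem follows by taking $\delta=3\delta_N$, and it is trivial if $3\delta_N>1$.

Let $u=r^2$, $v_i=\mathbb Ee_i^2\le1$, $v=n^{-1}\sum_iv_i$ and $t=u+v\in[0,2]$. Tildes mark the corresponding quantities for $\tilde M$. Inside $\tilde{\mathbb E}$, the symbols $v_i$, $v$ and $t$ refer to $\tilde M$. Call the models *$\epsilon$-close* if, for a constant $m\ge1$,

$$(\mathbb E-\tilde{\mathbb E})\mathbf s^\alpha\preceq\epsilon,\qquad(\mathbb E-\tilde{\mathbb E})\mathbf e^\alpha\preceq\epsilon,\qquad|(\mathbb E-\tilde{\mathbb E})w(u)|\le C\epsilon\|w\|_{C^m}$$

for all $w\in C^m[\kappa^2,1]$. Any two models are $1$-close. Set $L=\lceil2/\beta\rceil$ and $\delta_*=\max(\delta,\gamma^L)$.

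**Claim.** *Suppose that the models are $\epsilon$-close, with $\delta_*\le\epsilon\le1$. Put $\xi=\max(\delta_*,\gamma\epsilon)$ and $\epsilon_+=\sqrt{\epsilon\xi}$. Then they are $\epsilon_+$-close, with larger constants $C$ and $m$.*

To deduce (4), apply the claim repeatedly from $\epsilon=1$, noting that $\delta_*\le\xi\le\epsilon_+\le\epsilon$. While $\gamma\epsilon>\delta_*$, each round multiplies $\epsilon$ by $\sqrt\gamma$, so this phase lasts at most $2L$ rounds. Each later round replaces $\epsilon/\delta_*$ by its square root. After $\lceil\log_2(1/\beta)\rceil$ more rounds we have $\epsilon\le\delta_*^{1-\beta}\le\delta^{1-\beta}+\gamma^{1/\beta}$. The number of rounds depends only on $\beta$. Since $\mathbb E\mathbf x^\alpha=\mathbb Eu^{j/2}\,\mathbb E\mathbf s^\alpha$, this gives (4).

We now prove the claim. We may assume that $\xi$ is below a small constant, since otherwise $1$-closeness suffices.

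*Step 1: replacing $T$ by $t$.* With $m'=m+2L+3$, we show that

$$(\mathbb E-\tilde{\mathbb E})[w(t)\mathbf y^\alpha]\preceq\xi\|w\|_{C^{m'}}\qquad\text{for }w\in C^{m'}[0,2]. \tag{5}$$

Extend $w$ to a $2\pi$-periodic function of comparable norm, and normalize that norm to one. Its Fourier coefficients are $O((1+|l|)^{-3})$, so $(\mathbb E-\tilde{\mathbb E})[w(T)\mathbf y^\alpha]\preceq\delta$. Write

$$T=t+\zeta,\qquad\zeta=\frac1n\sum_i\zeta_i,\qquad\zeta_i=2x_ie_i+e_i^2-v_i.$$

By (A3), $\zeta_i$ has mean zero given $\mathbf x$ and the noise at the other pixels not adjacent to $i$. Hence a tuple of indices contributes to $\mathbb E\zeta^{4L}$ only if each index is equal or adjacent to another one. Such a tuple has at most $2L$ connected components, so there are at most $Cn^{2L}\Delta^{2L}$ of them. Thus $\mathbb E\zeta^{4L}\le C\gamma^{2L}$. Taylor's formula and Cauchy–Schwarz give, in each model,

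$$\mathbb E[w(T)\mathbf y^\alpha]-\mathbb E[w(t)\mathbf y^\alpha]-\sum_{p=1}^{2L-1}\frac1{p!\,n^p}\sum_{i_1,\dots,i_p}\mathbb E[w^{(p)}(t)\mathbf y^\alpha\zeta_{i_1}\cdots\zeta_{i_p}]\preceq\gamma^L.$$

A summand vanishes in both models unless $i_1$ is equal or adjacent, in one of the two graphs, to a pixel of $\operatorname{supp}\alpha\cup\{i_2,\dots,i_p\}$. This leaves at most a fraction $2(j+p)\gamma$ of the tuples. By independence, each remaining summand expands into at most $2^j4^p$ products

$$\pm\,\mathbb E[w^{(p)}(u+v)u^{|\alpha'|/2}]\cdot\mathbb E\mathbf s^{\alpha'}\cdot\mathbb E\mathbf e^{\alpha''}\cdot\prod v_i,$$

with $|\alpha'|+|\alpha''|\le j+2p$ and at most $p$ factors $v_i$.

Replace these factors, one at a time, by their values under $\tilde M$. Closeness gives $|v_i-\tilde v_i|\le C\epsilon$, and it shows that the first factor changes by at most $C(1+j)^m\epsilon$. It also bounds the changes in the two moments. Each remaining summand therefore changes by $\preceq\epsilon$, and the whole sum changes by $\preceq\gamma\epsilon$. This proves (5).

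*Step 2: comparing the models at three contrasts.* Fix a smooth function $S:[-1,2]\to[0,2]$ that equals the square root on $[\kappa^2/2,2]$. For $t\in[0,2]$, define

$$F(t,\mathbf z)=\phi(S(t-v)\mathbf z)\psi(\mathbf z),\qquad\tilde F(t,\mathbf z)=\tilde\phi(S(t-\tilde v)\mathbf z)\tilde\psi(\mathbf z),\qquad G=F-\tilde F.$$

By (A1), $F$ and $\tilde F$ are the generating functions of $\mathbf y$ given $t$ in the two models. Use closeness, (2), and Cauchy's estimates for the derivatives of $a\mapsto\tilde\phi(a\mathbf z)$ and $a\mapsto(\phi-\tilde\phi)(a\mathbf z)$. These give

$$\|\tilde F(\cdot,\mathbf z)\|_{C^{m'}}\le Ce^{C\|\mathbf z\|_1^2},\qquad\|G(\cdot,\mathbf z)\|_{C^{m'}}\le C\epsilon\,e^{C\|\mathbf z\|_1^2}.$$

For every test function $w$,

$$\mathbb E[w(t)G(t,\mathbf z)]=(\mathbb E-\tilde{\mathbb E})[w(t)e^{\mathbf z^\top\mathbf y}]-(\mathbb E-\tilde{\mathbb E})[w(t)\tilde F(t,\mathbf z)].$$

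By (5), both terms are bounded by $C\xi\|w\|_{C^{m'}}e^{C\|\mathbf z\|_1^2}$. Taking $w=\overline{G(\cdot,\mathbf z)}$ yields

$$\mathbb E|G(t,\mathbf z)|^2\le C\epsilon_+^2e^{C\|\mathbf z\|_1^2}.$$

Fix $\boldsymbol\omega\in\mathbb C^n$ with $\|\boldsymbol\omega\|_1=1$, and fix $\lambda\ge1$. Cauchy's formula on $|z|=2\lambda$ gives

$$\mathbb E\max_{|z|\le\lambda}|G(t,z\boldsymbol\omega)|^2\le C\epsilon_+^2e^{C\lambda^2}.$$

Next, $t\ge\tilde v+\kappa^2$ under $\tilde M$. Applying (5) to a smooth cutoff shows that $\mathbb P(t<\tilde v+\kappa^2/2)\le C\xi\le\kappa/3$ under $M$. By (A2) and Markov's inequality, there are points $t_1<t_2<t_3$ in $v+[\kappa^2,1]$, with gaps at least $\kappa$ and with $t_1\ge\tilde v+\kappa^2/2$, such that

$$\max_{|z|\le\lambda}|G(t_a,z\boldsymbol\omega)|\le C\epsilon_+e^{C\lambda^2},\qquad a=1,2,3. \tag{6}$$

These points may depend on $\boldsymbol\omega$ and $\lambda$.

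*Step 3: the noise power.* We show that $|v-\tilde v|\le C\epsilon_+$. Since $\|\mathbf s\|^2=n$, some pixel has $\mathbb Es_i^2\ge1$. This $s_i$ has a cumulant $c$ with $|c|\ge1/C$, of an order $p\le C$ different from $2$. Otherwise, compactness would give a law on $[-1/\kappa,1/\kappa]$ with second moment at least one and with all cumulants zero except the second. That law would be a nondegenerate Gaussian, which is impossible.

Apply (6) with $\lambda=1$ and with $\boldsymbol\omega$ the $i$th basis vector. The law of $\sqrt{t_a-v}\,s_i+e_i$ and its counterpart under $\tilde M$ then have moments up to order $p$ within $C\epsilon_+$. Hence so are their $p$th cumulants. Subtracting these relations for consecutive $a$ removes the noise cumulants and leaves

$$cA_a(v)=\tilde cA_a(\tilde v)+O(\epsilon_+),\qquad A_a(b)=\frac p2\int_{t_a}^{t_{a+1}}(t-b)^{p/2-1}\,dt,\qquad a=1,2.$$

For $b$ between $v$ and $\tilde v$ we have $t-b\in[\kappa^2/2,2]$, so $1/C\le A_a(b)\le C$. Eliminating $\tilde c$ shows that the values of $\log(A_2/A_1)$ at $v$ and $\tilde v$ differ by at most $C\epsilon_+$. On the other hand,

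$$\frac d{db}\log\frac{A_2(b)}{A_1(b)}=\Big(\frac p2-1\Big)(E_1-E_2),$$

where $E_a$ is the mean of $(t-b)^{-1}$ over $[t_a,t_{a+1}]$ with weight $(t-b)^{p/2-1}$. This weight lies between $1/C$ and $C$, and $t_2-t_1\ge\kappa$. Therefore $E_1\ge(t_2-b)^{-1}+1/C\ge E_2+1/C$. Since $p\ne2$, the derivative has constant sign and is bounded away from zero. Thus $|v-\tilde v|\le C\epsilon_+$.

*Step 4: separating shape and noise.* Return to arbitrary $\boldsymbol\omega$ and $\lambda$, and restrict all generating functions to the line $z\boldsymbol\omega$. Put $r_a=\sqrt{t_a-v}$. By (6) and Step 3, the functions

$$g_a(z)=\phi(r_az)\psi(z)-\tilde\phi(r_az)\tilde\psi(z)$$

satisfy $\|g_a\|_\lambda\le C\epsilon_+e^{C\lambda^2}$. Let $\rho=r_1/r_2\in[\kappa,\sqrt{1-\kappa}]$ and $W(z)=\phi(z)\tilde\phi(\rho z)-\tilde\phi(z)\phi(\rho z)$. Then

$$\psi(z)W(r_2z)=\tilde\phi(r_1z)g_2(z)-\tilde\phi(r_2z)g_1(z).$$

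Lemma 3.1 gives $\|W\|_{\kappa\lambda/2}\le C\epsilon_+e^{C\lambda^2}$.

The difference $d=\phi-\tilde\phi$ obeys $d(z)\phi(\rho z)=W(z)+\phi(z)d(\rho z)$. Lemma 3.1 with $\vartheta=\rho^{-1/2}$ gives

$$\|d\|_R\le e^{CR}\big(\|W\|_{\vartheta R}+\|d\|_{R/\vartheta}\big).$$

Iterate this along the radii $R_l=\vartheta^{-l}\kappa^2\lambda/2$, whose sum is at most $C\lambda$. Since $W(0)=0$, the Schwarz lemma gives $\|W\|_{\vartheta R_l}\le\vartheta^{-l}\|W\|_{\kappa\lambda/2}$. Since $d(0)=0$, we have $\|d\|_{R_l}\to0$. Therefore $\|d\|_{R_0}\le C\epsilon_+e^{C\lambda^2}$.

Finally, $\phi(r_1z)(\psi-\tilde\psi)(z)=g_1(z)-d(r_1z)\tilde\psi(z)$, so Lemma 3.1 gives the same bound for $\|\psi-\tilde\psi\|_{R_0/2}$. As $\boldsymbol\omega$ and $\lambda$ were arbitrary, (2) yields the first two conditions of $\epsilon_+$-closeness. For the third, extend $w$ to $[-1,2]$, apply (5) with $\alpha=0$ to its translate by $v$, and use $|v-\tilde v|\le C\epsilon_+$. This proves the claim and the theorem. ∎

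**Understanding the Theorem.** Given $r$, a cumulant of $\mathbf y$ of order $p$ equals $r^p$ times a cumulant of the shape, plus a cumulant of the noise. Varying $r$ separates the two terms. The energy reveals $r^2$ only up to the unknown offset $v$, and the non-Gaussianity of bounded images determines this offset. The energy also fluctuates, by up to order $\sqrt{\Delta/n}$. The iteration reduces the resulting bias to any fixed power of $\Delta/n$, which allows $N$ to be any fixed power of $n/\Delta$. The exponent $1/2$ in (3) is optimal, since it is needed to estimate $\mathbb Ex_1$ even from clean images.

Neither the variation of $r$ nor its independence from $\mathbf s$ can be dropped. Let $\mathbf b,\mathbf b'$ be independent vectors of random signs. In $\mathbf y=\mathbf b/4+\mathbf b'/2$, either term can be the image and the other the noise, and only (A2) fails. Next, let $\mathbf y=r\mathbf b+\mathbf b'/4$ with $r$ uniform on $[1/2,3/4]$. Without the independence in (A1), the second term could belong to either the image or the noise. Both examples remain valid after adding weak white Gaussian noise. The image $r\mathbf b$ is covered by our theorem, although its best blind-spot denoiser is identically zero.

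## 4 Denoising and Posterior Sampling

We now turn moments into restoration guarantees. Let $\boldsymbol\eta$ denote a fresh standard Gaussian vector at each appearance. We add two conditions.

- **(A4)** For some known $\tau>0$, the noise has the form $\mathbf e=\mathbf e_0+\tau\boldsymbol\eta$ with independent terms.
- **(A5)** For some constant $K$, we have $N^{1/K}\le n/\Delta$ and $n\le N^K$.

In (A4), $\tau$ is only a lower bound on the white part of the noise. The condition can be enforced by adding weak noise to the measurements, and the guarantees then refer to the resulting measurements. Condition (A5) holds when $\Delta\le n^{1-c}$ for a fixed $c>0$ and $N$ and $n$ are polynomially related.

A *patch* is any set $B$ of at most $k$ pixels. Fix a lowest noise level $\sigma_{\min}>0$, which may be far below $\tau$. Constants may now depend on $\kappa,\beta,K,k,\tau,\sigma_{\min}$. We write $\epsilon_N$ for any bound of the form $CN^{-1/2+c\beta}$ with $c$ an absolute constant. Since $\beta$ can be taken arbitrarily small, it suffices to prove the theorems below with such bounds.

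**Patch Distributions.** Let $\mu_B$ and $\hat\mu_B$ be the laws of $\mathbf x_B$ under $M$ and $\hat M$. Their moments differ by at most $2$. Taking a weighted geometric mean of this bound and (3) gives

$$\Big|\int\mathbf x^\alpha\,d(\mu_B-\hat\mu_B)\Big|\le\Gamma_j\epsilon_N,\qquad\Gamma_j=C^{j+1}(j!)^{(1-\beta)/2}. \tag{7}$$

Let $\mathcal Q$ be the set of densities on $\mathbb R^B$ that satisfy (A4) and $\mathbb E\exp(e_i^2)\le2$ for each $i$. It contains the density $q_B$ of $\mathbf e_B$. For $\mathbf e'$ with density in $\mathcal Q$, a measurable $h$ with $|h|\le1$, and $\sigma\ge\sigma_{\min}$, consider

$$H(\mathbf x)=\mathbb E\,h(\mathbf x+\mathbf e',\mathbf x+\sigma\boldsymbol\eta).$$

Shifting the two Gaussian densities shows that $H$ is entire, with $|H(\mathbf z)|\le e^{C\|\operatorname{Im}\mathbf z\|^2}$. Cauchy's estimate on the polydisc of radius $\sqrt j$ gives

$$H(\mathbf x)=\sum_\alpha H_\alpha\mathbf x^\alpha,\qquad|H_\alpha|\le C^{j+1}/\sqrt{j!},\qquad\sum_\alpha\Gamma_j|H_\alpha|\le C. \tag{8}$$

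The next lemma is proved in Appendix A.

**Lemma 4.1.** *There are estimators $\hat q_B\in\mathcal Q$ such that, with probability at least $1-C/N$, every patch satisfies $\|q_B-\hat q_B\|_{L^1}\le\epsilon_N$.*

**A Self-Supervised Loss.** Partition the pixels into *tiles* $B$ of size at most $k$. A network is a family of measurable maps $\mathrm D_B:\mathbb R^n\times\mathbb R^B\to[-1,1]^B$. For a fixed $\sigma\ge\sigma_{\min}$, its supervised loss is

$$\mathcal L_{\rm SUP}(\mathrm D)=\frac1n\sum_B\mathbb E\|\mathrm D_B(\mathbf y,\mathbf x_B+\sigma\boldsymbol\eta)-\mathbf x_B\|^2. \tag{9}$$

If the second argument is ignored, this is the mean squared error of an arbitrary whole-image denoiser. In general, it is the score-matching loss of a conditional DM for one tile given the whole measurement.

**Theorem 4.2.** *Assume (A1)–(A5), and let $\beta>0$.*

*(a) Suppose that the noise is independent across known tiles. There is a loss $\hat{\mathcal L}$, computed from $2N$ noisy images, such that for every finite class $\mathcal F$ of networks, with probability at least $1-C/N$,*

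$$\max_{\mathrm D\in\mathcal F}|\hat{\mathcal L}(\mathrm D)-\mathcal L_{\rm SUP}(\mathrm D)|\le CN^{-1/2+\beta}\sqrt{\log(2|\mathcal F|)}.$$

*(b) Suppose instead that the image is square, and that sets of pixels at sup-distance greater than a known $\ell_0$ carry independent noise. Let $\mathcal F$ consist of $\Lambda$-Lipschitz denoisers $\mathbb R^n\to[-1,1]^n$. For every integer $\ell\ge\ell_0$, the same conclusion holds with $k=\ell^2$ and an additional error $8(\Lambda+1)\sqrt{\ell_0/\ell}$.*

*Proof.* (a) Use the first $N$ images to obtain the $\hat q_B$, and condition on the event of Lemma 4.1. We first construct nearly unbiased estimators of the monomials $\mathbf x_B^\alpha$.

Let $\nu$ be a signed measure on $[-1,1]^B$ of total variation at most one, and put $b=\|\nu*\hat q_B\|_{L^1}\le1$. By Hölder's inequality, the generating function of $\nu*\hat q_B$ is bounded by $Cb^{1-\beta}e^{C\|\mathbf z\|_1^2}$. Use Lemma 3.1 on each complex line through the origin to divide by the generating function of $\hat q_B$. By (2), this gives $\int\mathbf x^\alpha d\nu\preceq b^{1-\beta}$. Combining with the trivial bound one, as in (7), yields

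$$\Big|\int\mathbf x^\alpha d\nu\Big|\le\Gamma_jb^{1-2\beta}\le\Gamma_j\big(N^{-1/2+\beta}+N^\beta b\big).$$

Apply the minimax theorem to $\int\mathbf x^\alpha d\nu-\int a\,(\nu*\hat q_B)$, with $a$ in the weak-* compact ball of $L^\infty$ of radius $\Gamma_jN^\beta$. This is the usual duality for linear estimators (Juditsky & Nemirovski, 2009). It gives functions $a_{B,\alpha}$ such that

$$\|a_{B,\alpha}\|_\infty\le\Gamma_jN^\beta,\qquad\sup_{\mathbf x\in[-1,1]^B}\Big|\int a_{B,\alpha}(\mathbf y)\hat q_B(\mathbf y-\mathbf x)\,d\mathbf y-\mathbf x^\alpha\Big|\le\Gamma_jN^{-1/2+\beta}. \tag{10}$$

By Lemma 4.1, their bias under the true density $q_B$ is at most $\Gamma_j\epsilon_N$.

For a hypothetical clean tile $\mathbf x'$, simulate the supervised loss with noise $\mathbf e'\sim\hat q_B$, keeping the other measurements $\mathbf y_{-B}$ fixed:

$$H_B(\mathbf x';\mathbf y_{-B})=\mathbb E_{\mathbf e',\boldsymbol\eta}\big\|\mathrm D_B\big((\mathbf x'+\mathbf e',\mathbf y_{-B}),\mathbf x'+\sigma\boldsymbol\eta\big)-\mathbf x'\big\|^2.$$

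Expanding the square shows that its Taylor coefficients $H_{B,\alpha}(\mathbf y_{-B})$ satisfy (8). Define $\hat{\mathcal L}(\mathrm D)$ as the average, over the other $N$ images, of

$$\frac1n\sum_B\sum_\alpha H_{B,\alpha}(\mathbf y_{-B})\,a_{B,\alpha}(\mathbf y_B). \tag{11}$$

The noise $\mathbf e_B$ is independent of $(\mathbf x,\mathbf y_{-B})$. By (8), the conditional mean of the inner sum is therefore within $\epsilon_N$ of $H_B(\mathbf x_B;\mathbf y_{-B})$. The mean of the latter is within $4k\|q_B-\hat q_B\|_{L^1}$ of the corresponding term in (9). So (11) has bias at most $\epsilon_N$. By (8) and (10), it is bounded by $CN^\beta$. Hoeffding's inequality and a union bound over $\mathcal F$ finish the proof.

(b) Choose tiles of side $\ell$ separated by corridors of width $\ell_0$, and let $\mathbf P$ set the corridors to zero. They contain at most a fraction $2\ell_0/\ell$ of the pixels, so $\mathbb E\|\mathbf y-\mathbf P\mathbf y\|^2\le4n\ell_0/\ell$. Replacing $\mathrm D(\mathbf y)$ by $\mathrm D(\mathbf P\mathbf y)$ changes the mean squared error per pixel by at most

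$$4\Lambda\,\mathbb E\|\mathbf y-\mathbf P\mathbf y\|/\sqrt n\le8\Lambda\sqrt{\ell_0/\ell}.$$

Omitting the corridor outputs changes it by at most $8\ell_0/\ell$. The noise is independent across the retained tiles, so the proof of (a) applies to what remains. ∎

A minimizer of $\hat{\mathcal L}$ is thus optimal in $\mathcal F$ up to twice the stated error. In case (a), this is the standard supervised bound up to the factor $CN^\beta$, with no restriction on depth or receptive field.

In case (a), the product of the $\hat q_B$ is also within total variation $CnN^{-1/2+\beta}$ of the law of the whole noise field. Any method that needs the noise law and $N_0$ images, including a whole-image DM, can be run on fresh data with this estimate. Its output is within total variation $CN_0nN^{-1/2+\beta}$ of its output on data whose noise follows the estimate exactly.

**Posterior Sampling.** The next result uses no knowledge of the dependence pattern. Let $\mathrm D(\cdot,\sigma)$ be the MMSE denoiser of $\mu_B$ for white Gaussian noise of level $\sigma$. Let $\pi_\sigma(\cdot\mid\mathbf y_B)$ be the law of $\mathbf x_B+\sigma\boldsymbol\eta$ given $\mathbf y_B$. This is the target of a conditional DM stopped at level $\sigma$, and $\pi_0$ is the exact posterior. Hats denote the same objects computed from $\hat\mu_B$ and $\hat q_B$.

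**Theorem 4.3.** *Assume (A1)–(A5), and let $\beta>0$ and $N\ge3$. With probability at least $1-C/N$, the following hold for every patch $B$ and every $\sigma\ge\sigma_{\min}$, with expectations over a fresh image:*

$$\begin{aligned}
&\text{(a)}&&\mathbb E\|\hat{\mathrm D}(\mathbf x_B+\sigma\boldsymbol\eta,\sigma)-\mathrm D(\mathbf x_B+\sigma\boldsymbol\eta,\sigma)\|^2\le CN^{-1+\beta},\\
&\text{(b)}&&\mathbb E\,\mathrm{TV}\big(\hat\pi_\sigma(\cdot\mid\mathbf y_B),\pi_\sigma(\cdot\mid\mathbf y_B)\big)\le CN^{-1/2+\beta},\\
&\text{(c)}&&\mathbb E\,\mathcal W_1\big(\hat\pi_0(\cdot\mid\mathbf y_B),\pi_0(\cdot\mid\mathbf y_B)\big)\le C\log\log N/\log N.
\end{aligned}$$

*Proof.* We work on the event where (7) and Lemma 4.1 hold, and may assume that $N$ is large.

(a) In terms of the Hermite polynomials $\mathrm{He}_\alpha$, put

$$P(\boldsymbol\eta)=\int e^{\mathbf x^\top\boldsymbol\eta/\sigma-\|\mathbf x\|^2/(2\sigma^2)}\,d\mu_B=\sum_\alpha\frac{\mathrm{He}_\alpha(\boldsymbol\eta)}{\sigma^j\alpha!}\int\mathbf x^\alpha d\mu_B.$$

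Define $V$ in the same way with an extra factor $\mathbf x$ in the integral, so that $\mathrm D(\sigma\boldsymbol\eta,\sigma)=V/P$. Since $\|\hat V/\hat P\|\le\sqrt k$, the error in (a) is

$$\mathbb E\big[P\,\|V/P-\hat V/\hat P\|^2\big]\le2\,\mathbb E\big[(\|V-\hat V\|^2+k|P-\hat P|^2)/P\big].$$

We have $P\ge e^{-C(1+\|\boldsymbol\eta\|)}$, so $\|1/P\|_{L^2}\le C$. Gaussian hypercontractivity gives $\|\mathrm{He}_\alpha\|_{L^4}\le3^{j/2}\sqrt{\alpha!}$. Using (7) and $\alpha!\ge j!/k^j$, we find that $P-\hat P$ and $V-\hat V$ have $L^4$ norms at most $\epsilon_N$. Cauchy–Schwarz gives (a).

(b) Consider the joint law of $(\mathbf y_B,\mathbf x_B+\sigma\boldsymbol\eta)$. Replacing $q_B$ by $\hat q_B$ changes it by at most $\epsilon_N$ in total variation. By (7) and (8), so does then replacing $\mu_B$ by $\hat\mu_B$. The expected distance between the conditional laws is at most twice the distance between the joint laws.

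(c) By Jackson's theorem, every $1$-Lipschitz function on $[-1,1]^B$ that vanishes at zero is uniformly within $C/J$ of a polynomial of degree at most $J$. This polynomial is bounded by $C$ on the cube, so its coefficients are at most $C^J$.

Put $p_\alpha(\mathbf y)=\int\mathbf x^\alpha q_B(\mathbf y-\mathbf x)\,d\mu_B$. The posterior moments are $p_\alpha/p_0$, and $|\hat p_\alpha/\hat p_0|\le1$. Hence the error in (c) is at most

$$\frac CJ+C^J\sum_{|\alpha|\le J}\big(\|p_\alpha-\hat p_\alpha\|_{L^1}+\|p_0-\hat p_0\|_{L^1}\big).$$

Argue as in (b), with $\mathbf x^\alpha H(\mathbf x)$ in place of $H$, and use $(j+j')!\le2^{j+j'}j!\,j'!$. This gives $\|p_\alpha-\hat p_\alpha\|_{L^1}\le C^{j+1}\sqrt{j!}\,\epsilon_N$. Choose $\beta$ so that $\epsilon_N\le CN^{-1/3}$, and take $J=\lfloor\log N/(2\log\log N)\rfloor$. Then $C^J\sqrt{J!}\le N^{1/4+o(1)}$, so the term $C/J$ dominates. ∎

**Sample Complexity.** The rate in (c) is optimal, even for a learner who knows the noise and the contrast law.

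**Theorem 4.4.** *Let $n\ge2$ and $B=\{1,2\}$. Fix noise $\mathcal N(\mathbf 0,\tau^2\mathbf I)$ with $0<\tau\le1/2$, and any law of $r$ on $[\kappa,1/\sqrt2]$ that satisfies (A2). For all large $N$ and every sampler $\hat\pi$ learned from $N$ noisy images, there is a shape law satisfying (A1) such that, in expectation over the training and test data,*

$$\mathbb E\,\mathcal W_1\big(\hat\pi(\cdot\mid\mathbf y_B),\pi_0(\cdot\mid\mathbf y_B)\big)\ge\frac{\log\log N}{C\log N}.$$

*Proof.* Let $J=\lceil3\log N/\log\log N\rceil$ and $\mathbf s=(\sqrt2\cos\varphi,\sqrt2\sin\varphi,1,\dots,1)$. In the first model, $\varphi$ is uniform on the even multiples of $\pi/J$ modulo $2\pi$. In the second, it is uniform on the odd multiples.

Given $r$, the moments of $\mathbf x_B$ of degree below $J$ agree in the two models. The other pixels are conditionally independent of $\mathbf y_B$ and have the same law in both. By (8), the two laws of $\mathbf y$ are within total variation $C^J/\sqrt{J!}\le1/(4N)$. The laws of the $N$ training images together with the test image are therefore within $1/2$.

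The two supports of $\mathbf x_B$ are at distance at least $\kappa/J$. The Wasserstein error is at least the mean distance from the sampler's output to the true support. The expected errors in the two models thus sum to at least $\kappa/(2J)$. ∎

Theorem 4.4 applies in particular to truncated versions of the power laws that motivate Levac et al. (2025).

## 5 Extension to Inpainting

We now consider incomplete measurements $\mathbf y=\mathbf x_\Omega+\mathbf e_\Omega$, with one mask $\Omega$ shared by all images. The mask is drawn once, keeping each pixel independently with probability $p_*>0$. As in equivariant imaging (Chen et al., 2021), we use shift invariance to learn about the hidden pixels. The guarantee of Levac et al. (2025) requires the operator to be injective on the support of the prior. We do not need this, so the learned posterior includes the uncertainty in the nullspace.

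**Corollary 5.1.** *Assume (A1)–(A5), with $\|\mathbf x\|_\infty\le1/2$ and $3\le N\le n$. Suppose that the law of $\mathbf x$ is invariant under circular shifts. Then there are estimators from the masked data for which Theorem 4.3 holds for every patch $B$, with $\mathbf y_{B\cap\Omega}$ in place of $\mathbf y_B$. The probability is over the mask and the data, and $C$ also depends on $p_*$.*

*Proof.* We may assume that $n$ is large. Put $c=\|\mathbf s_\Omega\|/\sqrt{|\Omega|}$ and $b=C\sqrt{\log n/n}$. For fixed $\mathbf s$, the sum $\sum_{i\in\Omega}(s_i^2-1)$ has mean zero. By Hoeffding's inequality, $|\Omega|\ge p_*n/2$ and $|c-1|\le b$, except with probability $Cn^{-2}$. By Markov's inequality, outside a set of masks of probability $C/n$, these bounds fail only on a set of shapes of probability at most $1/n$.

Fix such a mask. Let $\mathbf x^\circ=r\mathbf 1$ on the exceptional set, and $\mathbf x^\circ=r\mathbf s_\Omega/c$ elsewhere. The law $M^\circ$ of $(\mathbf x^\circ,\mathbf e_\Omega)$ satisfies (A1)–(A3) in dimension $|\Omega|$. The distance $d=\|\mathbf x^\circ-\mathbf x_\Omega\|_\infty$ has $L^2$ norm at most $Cb\le C\delta_N$. Replacing $\mathbf x_\Omega$ by $\mathbf x^\circ$ changes $\mathbf y^\alpha e^{\mathrm ilT}$ by at most

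$$d\,\Big(j+2|l|\big(1+\|\mathbf e_\Omega\|_1/|\Omega|\big)\Big)\prod_i(1+|e_i|)^{\alpha_i}.$$

Hence the estimator of Section 3 satisfies $\|\theta(\hat M)-\theta(M^\circ)\|_*\le C\delta_N$. The moments of $\mathbf x^\circ$ and $\mathbf x_\Omega$ differ by at most $Cjb$. So (4) gives (7), and therefore Lemma 4.1, for all patches inside $\Omega$.

Every patch has at least $n/k^2$ disjoint shifts. Except with probability $Cn^k(1-p_*^k)^{n/k^2}$, every patch thus has a shift inside $\Omega$. By shift invariance, that shift supplies an estimate $\hat\mu_B$ satisfying (7). The proof of Theorem 4.3 now applies with the noise density $\hat q_{B\cap\Omega}$, since (8) also holds when only some coordinates of $\mathbf x+\mathbf e'$ are observed. ∎

## 6 Conclusion

We have shown that independence between the contrast and the shape of an image can replace a noise model. Under this assumption, single noisy images reveal the local distributions of both the clean image and the noise at nearly parametric rates. This yields a self-supervised loss for whole-image networks, and patch posterior samplers with optimal rates at noise level zero.

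Several limitations remain. The constants grow with the patch size and with $1/\beta$. The term $(\Delta/n)^{1/\beta}$ means that we do not prove consistency at a fixed image size. The noise must be additive and independent of the signal, which excludes shot noise. Natural next steps are an efficient estimator, signal-dependent noise, and a polynomial rate in Theorem 4.2(b).

## A Appendix

### A.1 Proof of Lemma 4.1

We drop the subscript $B$ and may assume that $N$ is large and $\beta$ is small. Write $\Phi_\nu$ for the characteristic function of a law $\nu$, and $\Phi_N$ for the empirical characteristic function of $\mathbf y_B$. Put $R=2+\sqrt{\log N}/\tau$.

**Fitting the Noise.** Except with probability $1/N$, all observed pixels are bounded by $C\sqrt{\log N}$. Apply Hoeffding's inequality on a net of mesh $1/N$, and take a union bound over the patches using $n\le N^K$. With probability at least $1-C/N$, this gives $|\Phi_N-\Phi_\mu\Phi_q|\le\epsilon_N$ on the ball of radius $R$, for every patch.

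The series $\sum_j\Gamma_jz^j/j!$ is an entire function of order $2/(1+\beta)<2$. So (7) gives

$$|\Phi_\mu(\boldsymbol\omega)-\Phi_{\hat\mu}(\boldsymbol\omega)|\le\epsilon_Ne^{\tau^2\|\boldsymbol\omega\|^2/2}\qquad\text{for real }\boldsymbol\omega.$$

Every $q'\in\mathcal Q$ satisfies $|\Phi_{q'}(\boldsymbol\omega)|\le e^{-\tau^2\|\boldsymbol\omega\|^2/2}$. Hence $|\Phi_N-\Phi_{\hat\mu}\Phi_q|\le\epsilon_N$ on the ball.

Choose $\hat q$ from a countable dense subset of $\mathcal Q$ to minimize the supremum of $|\Phi_N-\Phi_{\hat\mu}\Phi_{\hat q}|$ over the ball, up to $1/N$. Outside the ball, both $\Phi_q$ and $\Phi_{\hat q}$ are bounded by $N^{-1/2}$. Therefore

$$|\Phi_{\hat\mu}(\Phi_q-\Phi_{\hat q})|\le\epsilon_N\qquad\text{on }\mathbb R^B.$$

**Dividing by the Signal.** Fix a real unit vector $\boldsymbol\omega$, and put $g(z)=\Phi_{\hat\mu}(z\boldsymbol\omega)$ and $f(z)=(\Phi_q-\Phi_{\hat q})(z\boldsymbol\omega)$. Then $|g(z)|\le e^{C|\operatorname{Im}z|}$ and $|f(z)|\le Ce^{C|\operatorname{Im}z|^2}$. The three-lines theorem, applied between the real axis and the lines $\operatorname{Im}z=\pm3/\beta$, gives $|fg|\le C\epsilon_N^{1-\beta}$ for $|\operatorname{Im}z|\le3$.

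Let $z_0\in[0,R]$. Apply the three-circles theorem to $g$, with centre $z_0$ and radii $1$, $R$ and $eR$. The middle disc contains the origin, where $g=1$. Hence some $z_1$ with $|z_1-z_0|\le1$ satisfies

$$|g(z_1)|\ge e^{-CR\log R}\ge N^{-\beta}/C.$$

Apply Lemma 3.1 to $f$ and $g/g(z_1)$, with centre $z_1$ and radii $1$ and $2$. It gives $|f(z_0)|\le C\epsilon_N^{1-\beta}N^{4\beta}$, which is again of the form $\epsilon_N$.

Thus $|\Phi_q-\Phi_{\hat q}|\le\epsilon_N$ on the ball of radius $R$. Fourier inversion, with the Gaussian bound outside the ball, gives $\|q-\hat q\|_\infty\le\epsilon_N$. Both densities put mass at most $2k/N$ outside $[-\sqrt{\log N},\sqrt{\log N}]^B$. Integrating over this cube gives $\|q-\hat q\|_{L^1}\le\epsilon_N$. ∎
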